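# Multi-Antenna Dual-Blind Deconvolution Without Dual Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A receiver that hears a radar and a communications link at once may know neither waveform and neither channel. Jacome, Vargas, Mishra, Sadler and Arguello recover these unknowns by minimizing a sum of multivariate atomic norms (SoMAN). Their main theorem says that about $\mu\max(L,Q)J$ samples, times three logarithms, suffice for $L$ targets, $Q$ paths, subspace size $J$ and coherence $\mu$. We derive this bound from two short inequalities, without constructing a dual certificate. The proof covers all amplitudes, waveforms and separated supports simultaneously.

The theorem as printed omits hypotheses on independence and separation that its original proof uses, and we show that it is false without them. We prove it with these hypotheses made explicit. For the receiver as literally modelled, which reuses its random rows, the same argument gives a corrected guarantee.

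## 1. Introduction

When radar and communications systems share a band, a passive array receives the sum of two convolutions in which all four factors are unknown. Separating them is called dual-blind deconvolution [2]. Jacome et al. [1] treat $M$ frequencies, $P$ pulses and $N_R$ antennas, so that there are $K=MPN_R$ samples. Their main theorem asserts that SoMAN minimization is exact with probability $1-\delta$ once

$$
K\ \ge\ C\mu\max(L,Q)\,J\,\log^2\frac{KJ}{\delta}\,\log\frac{K\max(L,Q)J}{\delta}. \tag{1}
$$

Earlier guarantees of this kind rest on the interpolating dual polynomial of Candès and Fernandez-Granda [3], as randomized by Tang et al. [4]. The method has been carried over to unknown waveforms [5, 6], mixtures [7] and several variables [2, 8, 9]. In [1] it requires inverting a random matrix of order $4J(L+PQ)$, six perturbation lemmas, a passage from a grid to the continuum, and separate estimates near and far from the support. Most of these steps are deferred to other papers, and the perturbation lemmas take the waveforms to be random. Poon, Keriven and Peyré [10] remove random signs for i.i.d. measurements by adding a golfing iteration to the construction.

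We argue on the primal side. An error $H$ that does not increase the objective has atomic norm at most $C\sqrt{\max(L,Q)/K}\,\|H\|_F$. An error that the receiver cannot see has Frobenius norm at most $\sqrt{\mu J}$ times its atomic norm, up to logarithms. Under (1), only $H=0$ does both. For $\ell_1$ minimization this scheme is well known [11]. The contributions are as follows.

**1) A deterministic inequality without kernel interpolation.** In one dimension the first estimate is implicit in Tang, Bhaskar and Recht [13], who build on [12] and use the certificate of [3]. We keep their idea of Taylor expansion at the support, but replace the certificate by disjoint bumps and absorb the approximation error.

**2) A null-space inequality from scalar probability.** The second estimate uses Maurey's sampling [14] as in the margin bounds for boosting [15, 16]. Approximation at many scales also underlies the restricted isometry proofs [17, 18, 19]. We need only the null space, where $1-x\le e^{-x}$ replaces their deviation estimates.

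**3) Precise hypotheses.** Theorem 3 is the guarantee of [1], under a condition slightly weaker than (1) and with no randomness in the signals. Proposition 5 shows that the printed statement cannot be proved as it stands. Theorem 6 treats the literal model of [1].

Sections 2 and 3 give the model and the main theorem, and Section 4 deals with reused rows. The whole proof of the main theorem is in Sections 5.1–5.3. Beyond elementary convexity, it imports only Hoeffding's inequality and two classical facts about trigonometric polynomials. Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $e_k$ for a standard basis vector, and $\mathrm j=\sqrt{-1}$. The letters $c$ and $C$ denote positive numerical constants, and $C$ may change from line to line.

## 2. System Model

### 2.1 Channels

Let $M=2N+1$. Samples are indexed by

$$k=(n,p,m)\in\Omega=\{-N,\dots,N\}\times\{1,\dots,P\}\times\{1,\dots,N_R\},$$

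and we assume $K=|\Omega|\ge2$. A delay, Doppler and direction triple is a point $x=(\tau,\nu,\beta)\in(\mathbb R/\mathbb Z)^3$. Its steering vector is $w(x)=(e^{2\pi\mathrm j\,k\cdot x})_{k\in\Omega}$. The lifted unknowns are

$$
X_r=\sum_{\ell=1}^L\alpha_{r,\ell}\,u\,w(r_\ell)^H,\qquad X_c=\sum_{q=1}^Q\alpha_{c,q}\,v\,w(c_q)^H,
$$

where $u\in\mathbb C^J$ and $v=(v_1,\dots,v_P)\in\mathbb C^{PJ}$ are unit vectors. The amplitudes have modulus one in [1]; here they are arbitrary. We write $\|\alpha\|_1$ for the sum of all $L+Q$ moduli.

### 2.2 Overlaid multi-antenna receiver

The receiver knows vectors $t_k\in\mathbb C^J$ and $d_k\in\mathbb C^{PJ}$, which we call rows. Each $d_k$ vanishes outside one of its $P$ blocks of length $J$. With the stacked notation $\gamma_k=(t_k;d_k)$ and $X=(X_r;X_c)$, the observations are

$$
y_k=t_k^HX_re_k+d_k^HX_ce_k=\gamma_k^HXe_k .
$$

We number the radar block $0$ and the communications blocks $1,\dots,P$.

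## 3. Recovery via SoMAN Minimization

For a matrix $Z$ with columns indexed by $\Omega$ and any number of rows, the atomic norm is

$$
\|Z\|_{\mathcal A}=\min\Big\{\sum_z\|b_z\|:Z=\sum_z b_z\,w(z)^H\Big\}
=\max\Big\{\operatorname{Re}\operatorname{tr}(Z^HG):\sup_x\|Gw(x)\|\le1\Big\}. \tag{2}
$$

The sums run over finitely many points $z$. The minimum is attained because the atoms form a compact set, and the second equality is norm duality. For $Z=(Z_r;Z_c)$ put $A(Z)=\|Z_r\|_{\mathcal A}+\|Z_c\|_{\mathcal A}$. The SoMAN program is

$$
\text{minimize } A(Z)\quad\text{subject to}\quad \gamma_k^HZe_k=y_k\quad(k\in\Omega). \tag{3}
$$

The dual problem in [1] is that of (3), although the norm displayed there restricts the $b_z$ to be parallel. Theorems 3 and 6 hold for that variant too. Its objective is at least $A$ everywhere, and at $X$ it is at most $\|\alpha\|_1$, which we show to be the minimum of (3).

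### 3.1 Performance analysis

**Definition 1 (Separation).** A family of points is *separated* if any two members satisfy

$$\max\{M|\tau-\tau'|,\ P|\nu-\nu'|,\ N_R|\beta-\beta'|\}\ge10,$$

with distances taken in $\mathbb R/\mathbb Z$.

**Definition 2 (Isotropy and incoherence).** A random vector $\gamma$ is *isotropic* if $\mathbb E\gamma\gamma^H=I$. It is *$\mu$-incoherent* if its entries always have modulus at most $\sqrt\mu$.

**Theorem 3.** *Let the vectors $\gamma_k$, $k\in\Omega$, be independent, isotropic and $\mu$-incoherent, and let $0<\delta<1$. There is a numerical constant $C$ such that, if*

$$
MPN_R\ \ge\ C\mu\max(L,Q)\,J\,\log^2K\,\log\frac{KJ}{\delta}, \tag{4}
$$

*then the following holds with probability at least $1-\delta$. For all separated $\{r_\ell\}$, all separated $\{c_q\}$, all amplitudes and all $u,v$, the pair $(X_r,X_c)$ is the unique minimizer of (3). In particular, this holds under (1).*

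*Proof.* See Section 5. ∎

**Remark 4.** The hypotheses compare with those of [1] as follows.

- *Independence.* The proof in [1] applies the matrix Bernstein inequality with a count of $K$ independent terms. It also uses $\mathbb E\,tt^H=I_J$, $\mathbb E\,dd^H=I_{PJ}$ and $\mathbb E\,td^H=0$. These are our assumptions on $\gamma_k$.
- *Blocks.* Isotropy forces the active block of $d_k$ to be random when $P\ge2$, and it forces $\mu\ge P$. Dense $d_k$ are covered by the same proof on treating them as one block and replacing $J$ by $PJ$. A factor $P$ must enter in one of these ways, since $v$ has $PJ$ entries.
- *Separation.* In [1] this appears only inside the proof. It is printed as gaps at most $1/M$ in delay and $1/P$ in Doppler, where lower bounds are evidently meant. Proposition 5(c) shows that such gaps do not suffice in the model of [1]. Definition 1 asks for a larger gap, in one coordinate only. It is implied by Heckel's three-dimensional condition [8, Theorem 1].

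## 4. Rows Shared Across Pulses and Antennas

In the system model of [1] the rows are not independent. For $k=(n,p,m)$, one has $t_k=t_n$, and $d_k$ carries a vector $d_{n,p}\in\mathbb C^J$ in block $p$. We call this the *shared design* when all the $t_n$ and $d_{n,p}$ are independent, isotropic in $\mathbb C^J$ and $\mu$-incoherent, and $\mathbb E\,d_{n,p}=0$.

This design sees block $p$ of $X_c$ only during pulse $p$. Let $\Pi$ be the linear map that overwrites block $p$ of each column $(n,p',m)$ with block $p$ of column $(n,p,m)$. Then $\Pi^2=\Pi$, the data are unchanged by $\Pi$, and

$$
\Pi\big(v\,w(\tau,\nu,\beta)^H\big)=v'\,w(\tau,0,\beta)^H,\qquad v'_p=e^{-2\pi\mathrm jp\nu}v_p. \tag{5}
$$

In particular, $\Pi$ does not increase the atomic norm.

### 4.1 Counterexamples to the printed statement

**Proposition 5.** *Take the shared design with independent uniform $\pm1$ entries. Let $u$ have real entries that are linearly independent over $\mathbb Q$, and let all amplitudes have modulus one. The following hold for every realization.*

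*(a) If $P=L=Q=1$ and $M<J$, then $X$ is not a minimizer of (3).*

*(b) If $P\ge2$, $Q=1$ and the path has nonzero Doppler, then $X$ is not the unique minimizer.*

*(c) Let $J=3$ and $P=N_R=1$. If there are two targets, at $(\pm\frac1{4N},0,0)$ with amplitudes $\pm1$, then $X$ is not a minimizer. The same holds for $P=2$ with $v=(0,u)$ and two paths, at $(\frac1{4N},0,0)$ and $(-\frac1{4N},\frac12,0)$ with amplitudes $\pm1$.*

Condition (1) holds in (a) for large $N_R$, and in (b) and (c) for large $M$. Example (a) meets every hypothesis of Theorem 3 except independence. The first example in (c) meets every hypothesis except separation.

*Proof.* Fewer than $J$ sign vectors have a common nonzero rational orthogonal vector. Hence $u$ is not in their complex span.

(a) Replacing $u$ by its projection onto the span of the $t_n$ preserves the data and lowers $\|X_r\|_{\mathcal A}$.

(b) By (5), $(X_r;\Pi X_c)$ is a different feasible point whose objective is no larger.

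(c) Testing (2) against $u\sin2\pi N\tau$ gives $\|X_r\|_{\mathcal A}=2$. If $X$ is optimal, Lagrange multipliers $q_n$ therefore give a polynomial $f(\tau)=\sum_nq_nt_ne^{2\pi\mathrm jn\tau}$ with $\|f\|\le1$, such that $F=\operatorname{Re}u^Hf$ equals $\pm1$ at $\pm\frac1{4N}$.

The Bernstein–Szegő inequality $|F'|\le2\pi N\sqrt{1-F^2}$ [20, Ch. 4] forces $F=\sin2\pi N\tau$ between these two points, and hence everywhere. So $f-u\sin2\pi N\tau$ vanishes at the $2N$ zeros of $\cos2\pi N\tau$. It therefore equals $b\cos2\pi N\tau$ for some vector $b$. Comparing the coefficients at $n=\pm N$ puts $u$ in the span of $t_N$ and $t_{-N}$, a contradiction.

In the second example, optimality of $X$ implies optimality of $(X_r;\Pi X_c)$. The same argument then applies to block $2$. ∎

### 4.2 Performance analysis

**Theorem 6.** *Take the shared design. Let $s_0\ge1$ and $0<\delta<1$, and suppose that*

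$$
M\ \ge\ C\mu\,s_0\,J\,\log^2K\,\log\frac{KJ}{\delta}. \tag{6}
$$

*With probability at least $1-\delta$, the following holds. Whenever*

- *the targets are separated,*
- *the paths are separated after their Dopplers are set to zero, and*
- *every open arc of length $10/N_R$ (the whole circle if $N_R<10$) contains the directions of at most $s_0$ targets and at most $s_0$ paths,*

*the pair $(X_r,X_c)$ is a minimizer of (3), and every minimizer $Z$ has $Z_r=X_r$ and $\Pi Z_c=\Pi X_c$.*

*Proof.* See Section 5.4. ∎

One may always take $s_0=\max(L,Q)$. The minimum gaps in [1] are defined in all three coordinates. If they are at least $10/M$, $10/P$ and $10/N_R$, then all three conditions hold with $s_0=1$, whatever $L$ and $Q$ are. By Proposition 5(a), condition (6) is then optimal up to $\mu$ and the logarithms. By Proposition 5(b), $\Pi$ cannot be removed.

## 5. Proof of Theorem 3

We use two classical facts about $2\pi$-periodic functions [20, Chs. 4 and 7]. Both extend to vector-valued functions by taking inner products.

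- **Bernstein.** A trigonometric polynomial $f$ of degree at most $m$ satisfies $\|f'\|_\infty\le m\|f\|_\infty$. The same holds in $L^1$.
- **Favard–Akhiezer–Krein.** For each integer $m\ge1$ there is a real kernel $\rho$ with $\int|\rho|\le\frac4\pi m^{-6}$ such that, for every $g\in C^6$, the function $g-\rho*g^{(6)}$ is a trigonometric polynomial of degree less than $m$.

### 5.1 The atomic norm grows away from a separated signal

**Lemma 7.** *Let $B=\sum_{\ell=1}^s\alpha_\ell u_\ell w(x_\ell)^H$, with $\alpha_\ell\ge0$, unit vectors $u_\ell$ of any dimension, and separated points $x_\ell$. Then every matrix $H$ of the same size satisfies*

$$
\|B+H\|_{\mathcal A}\ \ge\ \sum_\ell\alpha_\ell+c\|H\|_{\mathcal A}-C\sqrt{s/K}\,\|H\|_F. \tag{7}
$$

*Proof.* Write $(M_1,M_2,M_3)=(M,P,N_R)$. Steps 1–4 assume that every $M_i\ge10$. They apply equally when there are fewer than three axes.

**Step 1: Test functions.** Translating $\Omega$ only multiplies each $w(x)$ by a phase. We may therefore assume that the $i$-th index set contains every integer with $|k_i|<M_i/2$ and none with $|k_i|>M_i/2$.

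Take all derivatives in the variables $\xi_i=\pi M_ix_i/10$. In these variables, $w$ contains all angular frequencies of the torus with $\max_i|\omega_i|<10$, and none with $\max_i|\omega_i|>10$. The periods are at least $\pi$, and the open cubes of side $\pi$ centred at the $x_\ell$ are disjoint.

Choose a decomposition $B+H=\sum_zb_zw(z)^H$ attaining (2). For vector-valued $f\in C^2$ on the torus, put

$$
h(f)=\operatorname{Re}\sum_zb_z^Hf(z)-\operatorname{Re}\sum_\ell\alpha_\ell u_\ell^Hf(x_\ell),
\qquad
\|f\|_*=\max_{|a|\le2}\frac{\|\partial^af\|_\infty}{\lambda_{|a|}},
$$

where $(\lambda_0,\lambda_1,\lambda_2)=(0.1,\,0.4,\,2)$. Let $S=\sup\{h(f):\|f\|_*\le1\}$, which is finite.

On polynomials, $h(Gw)=\operatorname{Re}\operatorname{tr}(H^HG)$. Bernstein's inequality gives $\|Gw\|_*\le50\|Gw\|_\infty$, so by (2),

$$
\|H\|_{\mathcal A}\le50\,S. \tag{8}
$$

**Step 2: Correcting a test function by bumps.** Fix $f$ with $\|f\|_*\le1$. On the $\ell$-th cube, in coordinates centred at $x_\ell$, define

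$$
g(\xi)=\varphi(\xi)\Big(u_\ell-f(0)-\sum_i\partial_if(0)\sin\xi_i\Big),\qquad\varphi(\xi)=\prod_i\cos^8\xi_i .
$$

Set $g=0$ outside the cubes. On the cube,

$$
f+g=\varphi u_\ell+(1-\varphi)f+\varphi\Big(f-f(0)-\sum_i\partial_if(0)\sin\xi_i\Big).
$$

By Taylor's formula and $|\theta-\sin\theta|\le\theta^2/2$, the last bracket has norm at most $3\|\xi\|^2+0.2\|\xi\|^2$. Since $\cos\theta\le e^{-\theta^2/2}$ for $|\theta|\le\pi/2$, we have $\varphi\le e^{-4\|\xi\|^2}$, and so $4\varphi\|\xi\|^2\le1-\varphi$. Therefore

$$\|f+g\|\le\varphi+0.1(1-\varphi)+0.8(1-\varphi)\le1.$$

Thus $f+g$ has norm at most one everywhere and equals $u_\ell$ at $x_\ell$. It follows that

$$
h(f+g)\le\|B+H\|_{\mathcal A}-\sum_\ell\alpha_\ell. \tag{9}
$$

**Step 3: The bumps are nearly polynomials.** Apply the Favard–Akhiezer–Krein theorem on axis $i$ with $m=\lceil M_i/2\rceil$, and rescale. This gives operators $R_ig=\rho_i*_i\partial_i^6g$ with $\int|\rho_i|\le\varepsilon:=\frac4\pi10^{-6}$.

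The operator $U=\prod_i(I-R_i)$ is a Fourier multiplier. Its symbol vanishes unless all $|\omega_i|<10$, and it is bounded by $(1+4/\pi)^3$. Also $\|g\|\le2.3$, and the cubes fill a fraction at most $1000s/K$ of the torus. By Parseval's identity, $Ug=Gw$ with $\|G\|_F\le C\sqrt{s/K}$. Hence

$$
|h(Ug)|\le C\sqrt{s/K}\,\|H\|_F. \tag{10}
$$

We claim that

$$
\|g-Ug\|_*\le0.92. \tag{11}
$$

With a large unspecified constant in Definition 1, $\varepsilon$ would be as small as we wish and (11) would be immediate. The following arithmetic shows that $10$ is enough.

Let $T$ be a sum of nine independent uniform signs, let $\sigma$ be the last of them, and put $\eta_r=\mathbb E|T|^r$. Then

$$\cos^8\theta=\mathbb E\,e^{\mathrm j(T-\sigma)\theta},\qquad \sin\theta\cos^8\theta=-\mathrm j\,\mathbb E\,\sigma e^{\mathrm jT\theta}.$$

The $r$-th derivative of each function is bounded by $\eta_r$; for the first this uses Jensen's inequality. Both vanish to order eight at $\pm\pi/2$. So the weak derivatives of $g$ satisfy $\|\partial^ag\|_\infty\le2.3\prod_i\eta_{a_i}$ whenever all $a_i\le8$. Expanding $U$ gives, for $|a|\le2$,

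$$
\|\partial^a(g-Ug)\|_\infty\le2.3\Big[\prod_i(\eta_{a_i}+\varepsilon\eta_{a_i+6})-\prod_i\eta_{a_i}\Big].
$$

The variable $|T|$ takes the values $1,3,5,7,9$ with probabilities $(126,84,36,9,1)/256$. Hence

$$(\eta_0,\eta_1,\eta_2)\le(1,\,2.5,\,9),\qquad\varepsilon(\eta_6,\eta_7,\eta_8)\le(0.012,\,0.08,\,0.55).$$

The square bracket is therefore bounded as follows.

| Derivative | Bound |
|---|---|
| none | $1.012^3-1<0.04$ |
| first | $2.58\cdot1.012^2-2.5<0.16$ |
| pure second | $9.55\cdot1.012^2-9<0.8$ |
| mixed second | $2.58^2\cdot1.012-2.5^2<0.8$ |

Each bound is at most $0.4\lambda_{|a|}$, and $2.3\cdot0.4=0.92$. This proves (11).

**Step 4: Absorption.** Write $h(f)=h(f+g)-h(g-Ug)-h(Ug)$. Use (9) and (11), and take the supremum over $f$:

$$
S\le\|B+H\|_{\mathcal A}-\sum_\ell\alpha_\ell+0.92\,S+\sup_f|h(Ug)|. \tag{12}
$$

Together with (8) and (10), this is (7) with $c=1/625$.

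**Step 5: Short axes.** An axis with $M_i<10$ never supplies the separation. Let $K_0\le9^3$ be the product of the lengths of these axes. Let $\Phi$ move their indices from the columns to the rows of a matrix and divide by $\sqrt{K_0}$.

The map $\Phi$ sends unit atoms to unit atoms on the remaining axes. Conversely, expand a unit atom on the remaining axes in the discrete Fourier basis of the short axes. This writes it as the image under $\Phi$ of atoms of total weight at most $\sqrt{K_0}$. Hence

$$
\|\Phi Z\|_{\mathcal A}\le\|Z\|_{\mathcal A}\le\sqrt{K_0}\,\|\Phi Z\|_{\mathcal A},\qquad\|\Phi Z\|_F=\|Z\|_F/\sqrt{K_0}.
$$

So (7) for $\Phi B$ and $\Phi H$, which have $K/K_0$ columns, gives (7) for $B$ and $H$ with $c$ divided by $27$. If no axis remains, then $s\le1$, and (7) for the vectors $\Phi B$ and $\Phi H$ follows from the triangle inequality. ∎

### 5.2 Matrices in the null space have small Frobenius norm

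Call a vector in $\mathbb C^{(P+1)J}$ *admissible* if its entries have modulus at most $\sqrt\mu$ and it vanishes outside two blocks.

**Lemma 8.** *Let $\Omega'\subseteq\Omega$, and let $\gamma_k$, $k\in\Omega'$, be independent admissible random vectors with $\Gamma_k=\mathbb E\gamma_k\gamma_k^H$. With probability at least $1-\delta$, every $Z$ with $\gamma_k^HZe_k=0$ for all $k\in\Omega'$ satisfies*

$$
\sum_{k\in\Omega'}(Ze_k)^H\Gamma_k(Ze_k)\le\kappa\,A(Z)^2,\qquad\kappa=C\mu J\log^2K\,\log\frac{KJ}\delta .
$$

*Proof.* By scaling, assume $\mu=1$ and $A(Z)=J^{-1/2}$. Let $\gamma_k'$ be independent copies of the $\gamma_k$. For a matrix $Y$, define the deterministic tail count

$$
F_Y(\theta)=\sum_{k\in\Omega'}\mathbb P\big(|\gamma_k'^HYe_k|>\theta\big).
$$

The sum to be bounded equals $\int_0^\infty2\theta F_Z(\theta)\,d\theta$.

**Step 1: Sparse approximation.** Let $Z_p$ be block $p$ of $Z$, padded with zero rows, and put $\sigma_p=\sqrt J\|Z_p\|_{\mathcal A}$. Minkowski's inequality, applied to an optimal decomposition of $Z_c$, gives $\sum_{p\ge1}\|Z_p\|_{\mathcal A}^2\le\|Z_c\|_{\mathcal A}^2$. Hence $\sum_{p\ge0}\sigma_p^2\le1$.

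Call $e^{\mathrm j\psi}e_i\,w(x)^H$ an *elementary atom*. Since $\|b\|_1\le\sqrt J\|b\|$ on $\mathbb C^J$, the matrix $Z_p$ is $\sigma_p$ times the mean of a random elementary atom supported in block $p$. In particular, $F_Z(2)=0$. Rounding $\psi$ and $x$ to a grid of mesh $1/(20K^2)$ changes each entry of an elementary atom by at most $1/K$. There are at most $(KJ)^C$ rounded atoms.

Fix an integer $1\le r\le K$, and put $\Lambda=\lceil4\log(32K)\rceil$ and $n_p=\lfloor r\sigma_p\rfloor$. For each $p$ with $n_p\ge1$, draw $n_p^2\Lambda$ independent copies of the random atom of block $p$. Round them, average them, and multiply by $n_p/r$. Let $Y$ be the sum of the results over $p$.

The matrix $Y$ is a sum of at most $r^2\Lambda$ rounded atoms, each carrying one of the weights $1/(rn\Lambda)$, $1\le n\le K$. So $Y$ lies in a finite set $\mathcal N_r$ that does not depend on $Z$, with

$$
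\log|\mathcal N_r|\le Cr^2\log K\,\log(KJ).
$$

Fix $k$ and an admissible $\gamma$. Each of the two blocks seen by $\gamma$ contributes three errors to $\gamma^H(Z-Y)e_k$.

- Replacing $\sigma_p$ by $n_p/r$ costs at most $1/r$.
- Rounding costs at most $1/K\le1/r$.
- Sampling costs at most $1/r$, except with probability $4e^{-\Lambda/4}$.

The last item is Hoeffding's inequality: an average of $m$ independent variables in the complex unit disc is more than $\theta$ from its mean with probability at most $4e^{-m\theta^2/4}$. We use it with $m=n_p^2\Lambda$ and $\theta=1/n_p$. Altogether,

$$
\mathbb P_Y\big(|\gamma^H(Z-Y)e_k|>6/r\big)\le8e^{-\Lambda/4}\le\frac1{4K}. \tag{13}
$$

**Step 2: One union bound.** Say that $Y\in\mathcal N_r$ *passes* if $|\gamma_k^HYe_k|\le6/r$ for all $k\in\Omega'$. By independence and $1-x\le e^{-x}$, a fixed $Y$ passes with probability at most $\exp(-F_Y(6/r))$. So with probability at least $1-\delta$, for all $r\le K$, every passing $Y\in\mathcal N_r$ satisfies

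$$
F_Y(6/r)\le\log(K|\mathcal N_r|/\delta).
$$

Fix a realization of the $\gamma_k$ in this event.

**Step 3: Integration.** Let $Z$ be in the null space, and draw $Y$ as in Step 1. By (13), $Y$ passes with probability at least $3/4$. By (13) and Fubini's theorem, $\mathbb E_YF_{Z-Y}(6/r)\le1/4$, so $F_{Z-Y}(6/r)\le1$ with probability at least $3/4$. Some $Y$ has both properties, and therefore

$$
F_Z(12/r)\le F_Y(6/r)+F_{Z-Y}(6/r)\le Cr^2\log K\,\log(KJ/\delta).
$$

For $12/K\le\theta\le2$, take $r=\lceil12/\theta\rceil$ to get $F_Z(\theta)\le C\theta^{-2}\log K\log(KJ/\delta)$. For smaller $\theta$, use $F_Z\le K$. Then

$$
\int_0^22\theta F_Z(\theta)\,d\theta\le\frac{144}K+C\log^2K\,\log\frac{KJ}\delta .
$$

Since $K\ge2$, this proves the lemma. ∎

### 5.3 Conclusion of the proof

Work on the event of Lemma 8 with $\Omega'=\Omega$, which does not depend on $X$. Let $X+H$ be feasible with $A(X+H)\le\|\alpha\|_1$, and put $s=\max(L,Q)$.

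Apply Lemma 7 to each channel, moving the phases of the amplitudes into the unit vectors, and add the results. Then apply Lemma 8 with $\Gamma_k=I$:

$$
A(H)\ \le\ C\sqrt{s/K}\,\|H\|_F\ \le\ C\sqrt{s\kappa/K}\;A(H).
$$

Under (4) the last coefficient is less than one, so $H=0$. Since $A(X)\le\|\alpha\|_1$, the matrix $X$ is the unique minimizer. This proves Theorem 3. ∎

### 5.4 Changes needed for Theorem 6

**One antenna.** We first show that, with probability at least $1-\delta$, every $Z$ in the null space of the one-antenna design with $Z_c=\Pi Z_c$ satisfies

$$
\|Z\|_F^2\le CP\kappa\,A(Z)^2. \tag{14}
$$

Let $z^r_{n,p}$ and $z^c_{n,p}$ be blocks $0$ and $p$ of column $(n,p)$. Then

$$\|Z\|_F^2=\sum_{n,p}\|z^r_{n,p}\|^2+P\sum_{n,p}\|z^c_{n,p}\|^2.$$

We apply Lemma 8 a total of $P+1$ times, each with failure probability $\delta/(P+1)$. This changes $\kappa$ by at most a constant factor, and (6) ensures $MP\ge2$.

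- For each fixed $p$, the rows are independent over $n$. Their second moment is the identity on blocks $0$ and $p$. Hence $\sum_n\|z^r_{n,p}\|^2\le C\kappa A(Z)^2$.
- Conditionally on the $t_n$, all $MP$ rows are independent. Their second moments are block diagonal, with the identity in block $p$. Hence $\sum_{n,p}\|z^c_{n,p}\|^2\le C\kappa A(Z)^2$.

These bounds give (14).

**Reduction.** Let $Z$ be feasible for (3) with $A(Z)\le\|\alpha\|_1$, and put $H=(Z_r-X_r;\ \Pi Z_c-\Pi X_c)$. By (5), Lemma 7 applies to $X_r$ and to $\Pi X_c$. Taking a zero perturbation there shows that $A(X_r;\Pi X_c)\ge\|\alpha\|_1$.

It suffices to prove $H=0$. Indeed, we then have $A(Z)\ge A(Z_r;\Pi Z_c)\ge\|\alpha\|_1\ge A(X)$, so $X$ is a minimizer. Note that (14) applies to every linear combination of the antenna slices $H_m$ of $H$.

**The case $N_R<10$.** Here $s_0\ge\max(L,Q)$. Since $A(H_m)\le A(H)$, summing (14) gives $\|H\|_F^2\le CPN_R\kappa A(H)^2$. Lemma 7 then yields

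$$
A(H)\le C\sqrt{s_0\kappa/M}\;A(H). \tag{15}
$$

**The case $N_R\ge10$.** We obtain (15) by improving (10). The operator $I-R_3$ is convolution in $\beta$ with a real trigonometric polynomial $V$.

Let $W$ be a de la Vallée Poussin kernel with $\|W\|_1\le3$, degree at most $N_R$, and $\widehat W(m)=1$ for $|m|\le N_R/2$. Then $V=(I-R_3)W$, so Bernstein's inequality in $L^1$ gives $\|V\|_1\le C$.

With the antenna index centred, put

$$H^\beta=\sum_m\overline{\widehat V(m)}\,e^{2\pi\mathrm jm\beta}H_m.$$

This operation sends an atom with direction $\beta'$ to $V(\beta'-\beta)$ times the corresponding one-antenna atom. Consequently $\int_0^1A(H^\beta)\,d\beta\le CA(H)$.

Consider the radar channel, and let $G_\beta$ be the coefficient matrix of the polynomial $(I-R_1)(I-R_2)g(\cdot,\cdot,\beta)$. The slice at $\beta$ meets at most $s_0$ cubes, so $\|G_\beta\|_F\le C\sqrt{s_0/(MP)}$. Evaluating atom by atom,

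$$
|h(Ug)|=\Big|\int_0^1\operatorname{Re}\operatorname{tr}\big((H_r^\beta)^HG_\beta\big)\,d\beta\Big|\le C\sqrt{\frac{s_0}{MP}}\int_0^1\|H_r^\beta\|_F\,d\beta .
$$

The same bound holds for the communications channel. It is unchanged if a short delay or Doppler axis is first folded as in Step 5 of Lemma 7, because the factors $\sqrt{K_0}$ cancel.

Insert these bounds in (12), add the two channels, and apply (14) to $H^\beta$. This gives (15). In both cases, (6) and (15) force $H=0$. ∎

## 6. Summary and Discussion

The SoMAN sample bound follows from two estimates that do not interact. Separation enters only Lemma 7, and randomness enters only Lemma 8. As a result, one draw of the rows serves all separated scenes, and neither the signs nor the waveforms need to be random.

The statement printed in [1] is false, so Theorems 3 and 6 necessarily differ from it. Theorem 3 keeps its sample count and its conclusion, and states the independence and separation that are needed. Theorem 6 keeps its measurement model, where the relevant count is $M$ and $X_c$ is determined only through $\Pi X_c$.

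We have not optimized the constant $10$ in Definition 1. Proposition 5(c) shows that it cannot be lowered to $1$. We do not know whether gaps of $1/M$, $1/P$ and $1/N_R$ in all three coordinates at once would suffice in Theorem 3. Like the main theorem of [1], our results concern the noiseless program (3), and not its semidefinite relaxation.

## References

[1] R. Jacome, E. Vargas, K. V. Mishra, B. M. Sadler, H. Arguello, Multi-antenna dual-blind deconvolution for joint radar-communications via SoMAN minimization, arXiv:2303.13609.

[2] E. Vargas, K. V. Mishra, R. Jacome, B. M. Sadler, H. Arguello, Dual-blind deconvolution for overlaid radar-communications systems, arXiv:2208.04381.

[3] E. J. Candès, C. Fernandez-Granda, Towards a mathematical theory of super-resolution, Comm. Pure Appl. Math. 67 (2014).

[4] G. Tang, B. N. Bhaskar, P. Shah, B. Recht, Compressed sensing off the grid, IEEE Trans. Inf. Theory 59 (2013).

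[5] Y. Chi, Guaranteed blind sparse spikes deconvolution via lifting and convex optimization, arXiv:1506.02751.

[6] D. Yang, G. Tang, M. B. Wakin, Super-resolution of complex exponentials from modulations with unknown waveforms, IEEE Trans. Inf. Theory 62 (2016).

[7] Y. Li, Y. Chi, Stable separation and super-resolution of mixture models, arXiv:1506.07347.

[8] R. Heckel, Super-resolution MIMO radar, arXiv:1605.03230.

[9] M. A. Suliman, W. Dai, Blind two-dimensional super-resolution and its performance guarantee, arXiv:1811.02070.

[10] C. Poon, N. Keriven, G. Peyré, A dual certificates analysis of compressive off-the-grid recovery, arXiv:1802.08464.

[11] B. S. Kashin, V. N. Temlyakov, A remark on compressed sensing, Math. Notes 82 (2007).

[12] E. J. Candès, C. Fernandez-Granda, Super-resolution from noisy data, arXiv:1211.0290.

[13] G. Tang, B. N. Bhaskar, B. Recht, Near minimax line spectral estimation, arXiv:1303.4348.

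[14] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

[15] R. E. Schapire, Y. Freund, P. Bartlett, W. S. Lee, Boosting the margin: a new explanation for the effectiveness of voting methods, Ann. Statist. 26 (1998).

[16] L. Breiman, Prediction games and arcing algorithms, Neural Comput. 11 (1999).

[17] J. Bourgain, An improved estimate in the restricted isometry problem, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, Springer, 2014.

[18] I. Haviv, O. Regev, The restricted isometry property of subsampled Fourier matrices, arXiv:1507.01768.

[19] W. Burstein, A. Iosevich, B. Krause, Fourier ratio and restricted isometry via entropic descent, arXiv:2609.22568.

[20] R. A. DeVore, G. G. Lorentz, Constructive Approximation, Springer, 1993.
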